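\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tn}[1]{|||#1|||}

\begin{document}

\title{A Short Proof of the One-Step Error Identity for Semi-Implicit Nudging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65M12; Secondary 65M60}
\keywords{Nudging, CDA, data assimilation, sparse observations}

\begin{abstract}
Jiang, Layton, Raghunathan and Yang compared a nudged and a non-nudged time step for the Navier--Stokes equations, both starting from the same velocity and treating convection explicitly. They proved that, for exact data and a nonnegative observation operator, the nudged step has strictly smaller error in a weighted $H^{1}$ norm unless the two steps coincide. We prove their theorem, as stated in the revised version of their paper, by subtracting the two schemes and expanding one square. The proof uses no consistency error, no error equations and no momentum equation for the true velocity. The same calculation gives their finite element estimate.
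\end{abstract}
\maketitle

\section{Introduction}

Nudging, or continuous data assimilation (CDA), goes back to Luenberger \cite{L64}. In flow problems one has observations $I_{H}u$, with spacing $H$, of a solution of the Navier--Stokes equations (NSE)
\begin{equation}
u_{t}+u\cdot\nabla u-\nu\Delta u+\nabla p=f,\qquad\nabla\cdot u=0,
\label{eq:NSE}
\end{equation}
and one forces the computed velocity $v$ by the extra term $\chi I_{H}(u-v)$. In 2D, Azouani, Olson and Titi \cite{AOT14} obtained exponential decay of the error for suitably large $\chi$ and small $H$. At high Reynolds numbers these requirements are severe \cite{CFLS25}.

For arbitrary $H,\chi>0$, \c{C}\i b\i k, Fang and Layton \cite{CFL26} proved a one-step error decrease for a modular method, in which a separate analysis step corrects the forecast. Yang \cite[Proposition 5.1]{Y26} gives a BDF2 analogue. Jiang, Layton, Raghunathan and Yang \cite{JLRY,JLRYrev} then treated standard, coupled nudging with explicit convection and nonnegative $I_{H}$. Their proof is the only one we know for this method. It integrates \eqref{eq:NSE} over a time step, defines a consistency error, derives an error equation for each scheme, eliminates the consistency error between the two, and ends with an energy argument. The question for this note is:

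\begin{center}
\emph{Does the comparison of the two steps need the equation for $u$ at all?}
\end{center}

It does not. The difference of the two schemes already says that the nudged velocity is a modular correction of the non-nudged one, once the $L^{2}$ inner product of the correction is replaced by a weighted $H^{1}$ inner product. The four preparatory steps above can therefore be deleted, and what remains is to expand one square. That expansion is not new. It is equivalent to the closing polarization step in \cite{JLRY} and \cite{Y26}, and it is the classical reason why resolvents of monotone operators are firmly nonexpansive \cite{M62,R76}. Our contribution is the direct route to it. This route also shows that the observed field may be any divergence free $H_{0}^{1}$ field, whether or not it solves the model.

Section \ref{sec2} states the theorem and Section \ref{sec3} contains its complete proof. Section \ref{sec4} applies the same calculation to finite elements. Section \ref{sec5} shows that an assumption added in \cite{JLRYrev} for the equality case cannot be dropped. Section \ref{sec6} concludes.

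\section{Formulating the Result}
\label{sec2}

Let $\Omega\subset\mathbb{R}^{d}$, $d=2,3$, be a bounded regular domain, and impose no-slip boundary conditions. Set
\[
X:=H_{0}^{1}(\Omega)^{d},\qquad V:=\{\phi\in X:\nabla\cdot\phi=0\},
\]
and let $I_{H}:X\rightarrow L^{2}(\Omega)^{d}$ be the observation operator. Fix $\nu,\Delta t>0$ and put $t_{n}=n\Delta t$. The non-nudged and nudged velocities $w^{n+1},v^{n+1}\in V$ satisfy
\begin{align}
\frac{w^{n+1}-w^{n}}{\Delta t}+w^{n}\cdot\nabla w^{n}-\nu\Delta w^{n+1}+\nabla q^{n+1}&=f^{n+1},\label{eq:w}\\
\frac{v^{n+1}-v^{n}}{\Delta t}+v^{n}\cdot\nabla v^{n}-\nu\Delta v^{n+1}+\nabla r^{n+1}&=f^{n+1}+\chi I_{H}\bigl(u(t_{n+1})-v^{n+1}\bigr).\label{eq:v}
\end{align}
We read these in the usual weak sense, with test functions in $V$, so the pressures do not appear. With $(\cdot,\cdot)$ and $\Vert\cdot\Vert$ the inner product and norm of $L^{2}$, define on $X$
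\[
\langle\phi,\psi\rangle:=(\phi,\psi)+\Delta t\,\nu(\nabla\phi,\nabla\psi),\qquad\tn{\phi}^{2}:=\langle\phi,\phi\rangle .
\]

\begin{theorem}[Jiang, Layton, Raghunathan and Yang]
\label{thm:main}
Assume $v^{n}=w^{n}$, $H>0$, $\chi>0$, and $(I_{H}\phi,\phi)\geq0$ for every $\phi\in X$. Write $u=u(t_{n+1})\in V$, $v=v^{n+1}$ and $w=w^{n+1}$. Then
\begin{equation}
\tn{u-w}^{2}=\tn{u-v}^{2}+\tn{v-w}^{2}+2\Delta t\,\chi\bigl(I_{H}(u-v),u-v\bigr).
\label{eq:identity}
\end{equation}
In particular,
\[
\tn{u-v}<\tn{u-w}\qquad\text{unless }v=w.
\]
If $v=w$, then $(I_{H}(u-v),\phi)=0$ for every $\phi\in V$. If $v=w$ and $I_{H}$ also satisfies
\begin{equation}
(I_{H}\phi,\phi)=0\quad\Longrightarrow\quad I_{H}\phi=0,
\label{eq:D}
\end{equation}
then $I_{H}(u-v)=I_{H}(u-w)=0$.
\end{theorem}

\begin{remark}
This contains every assertion of \cite[Theorem 2.1]{JLRYrev}. The earlier wording in \cite{JLRY} differs in two places, and both corrections are needed. First, it has $\Vert v-w\Vert^{2}$ in place of $\tn{v-w}^{2}$ in \eqref{eq:identity}. This is a misprint, since the proof there ends with \eqref{eq:identity}. Second, it concludes $I_{H}(u-v)=0$ from $v=w$ without assuming \eqref{eq:D}. That conclusion is false for general nonnegative $I_{H}$; see Section \ref{sec5}. Condition \eqref{eq:D} holds for every $L^{2}$ orthogonal projection, because then $(I_{H}\phi,\phi)=\Vert I_{H}\phi\Vert^{2}$.
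\end{remark}

\section{Proof of Theorem 2.1}
\label{sec3}

\begin{proof}
Subtract \eqref{eq:w} from \eqref{eq:v} and multiply by $\Delta t$. The force and, since $v^{n}=w^{n}$, all terms at level $n$ cancel:
\begin{equation}
\langle v-w,\phi\rangle=\Delta t\,\chi\bigl(I_{H}(u-v),\phi\bigr)\qquad\text{for all }\phi\in V.
\label{eq:diff}
\end{equation}
With $\phi=u-v$, this evaluates the cross term in
\begin{equation}
\tn{u-w}^{2}=\tn{u-v}^{2}+\tn{v-w}^{2}+2\langle v-w,u-v\rangle
\label{eq:square}
\end{equation}
and gives \eqref{eq:identity}. The last term of \eqref{eq:identity} is nonnegative, so the decrease is strict if $v\neq w$. If $v=w$, both sides of \eqref{eq:diff} vanish for all $\phi\in V$. Under \eqref{eq:D}, the case $\phi=u-v$ then gives $I_{H}(u-w)=I_{H}(u-v)=0$.
\end{proof}

\section{Fully discrete case}
\label{sec4}

Let $X_{h}\subset X$ and $Q_{h}\subset L_{0}^{2}(\Omega)$ be finite element spaces, and set
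\[
V_{h}:=\{\phi_{h}\in X_{h}:(\nabla\cdot\phi_{h},q_{h})=0\text{ for all }q_{h}\in Q_{h}\}.
\]
Let $P^{h}:X\rightarrow V_{h}$ be the orthogonal projection for $\langle\cdot,\cdot\rangle$. This is the modified $H^{1}$ projection of \cite{JLRY}. In this section $I_{H}$ is linear, but it need not be nonnegative.

The following assumptions from \cite{JLRY} serve only to express the result in powers of $h$. They are stability of $I_{H}$, the inf-sup condition, and approximability:
\begin{equation}
\begin{gathered}
\Vert I_{H}\phi\Vert\leq\breve{C}\Vert\phi\Vert\quad(\phi\in X),\qquad
\inf_{q_{h}\in Q_{h}}\sup_{\phi_{h}\in X_{h}}\frac{(q_{h},\nabla\cdot\phi_{h})}{\Vert q_{h}\Vert\,\Vert\nabla\phi_{h}\Vert}\geq\beta>0,\\
\inf_{\phi_{h}\in X_{h}}\Vert\nabla(\phi-\phi_{h})\Vert\leq C_{A}h^{k}\Vert\phi\Vert_{H^{k+1}}\quad(\phi\in X\cap H^{k+1}(\Omega)^{d}).
\end{gathered}
\label{eq:FE}
\end{equation}
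For the same purpose we use the Poincar\'{e} inequality $\Vert\phi\Vert\leq C_{P}\Vert\nabla\phi\Vert$ on $X$ and a standard consequence of the inf-sup condition \cite[Chapter II, \S 1]{GR86}:
\begin{equation}
\inf_{\phi_{h}\in V_{h}}\Vert\nabla(u-\phi_{h})\Vert\leq\Bigl(1+\frac{1}{\beta}\Bigr)\inf_{\phi_{h}\in X_{h}}\Vert\nabla(u-\phi_{h})\Vert\qquad\text{for }u\in V.
\label{eq:GR}
\end{equation}

\subsection{Fully discrete methods}

Let $b^{\ast}(y,z,\phi):=\frac12(y\cdot\nabla z,\phi)-\frac12(y\cdot\nabla\phi,z)$. The velocities $w_{h}^{n+1},v_{h}^{n+1}\in V_{h}$ satisfy, for all $\phi_{h}\in V_{h}$,
\begin{align*}
\langle w_{h}^{n+1},\phi_{h}\rangle&=(w_{h}^{n}+\Delta t\,f^{n+1},\phi_{h})-\Delta t\,b^{\ast}(w_{h}^{n},w_{h}^{n},\phi_{h}),\\
\langle v_{h}^{n+1},\phi_{h}\rangle&=(v_{h}^{n}+\Delta t\,f^{n+1},\phi_{h})-\Delta t\,b^{\ast}(v_{h}^{n},v_{h}^{n},\phi_{h})
+\Delta t\,\chi\bigl(I_{H}(u(t_{n+1})-v_{h}^{n+1}),I_{H}\phi_{h}\bigr).
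\end{align*}
These are the two methods of \cite[Section 4]{JLRY}, multiplied by $\Delta t$. The next statement contains \cite[Theorem 4.3]{JLRY}.

\begin{theorem}
Assume $v_{h}^{n}=w_{h}^{n}$, $H>0$, $\chi>0$, and $I_{H}$ linear. Write $u=u(t_{n+1})\in V$, $v=v_{h}^{n+1}$, $w=w_{h}^{n+1}$ and $\eta=u-P^{h}u$. Then
\begin{equation}
\tn{u-v}^{2}+\tn{v-w}^{2}\leq\tn{u-w}^{2}+\tfrac12\Delta t\,\chi\Vert I_{H}\eta\Vert^{2}.
\label{eq:discrete}
\end{equation}
If moreover \eqref{eq:FE} holds and $u\in H^{k+1}(\Omega)^{d}$, then
\begin{equation}
\Vert I_{H}\eta\Vert^{2}\leq C_{A}^{2}\breve{C}^{2}(C_{P}^{2}+\Delta t\,\nu)\Bigl(1+\frac{1}{\beta}\Bigr)^{2}h^{2k}\Vert u\Vert_{H^{k+1}}^{2}.
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
Put $z=I_{H}(u-v)$. Subtract the two methods and take $\phi_{h}=P^{h}u-v=u-v-\eta$. Since $\langle v-w,\eta\rangle=0$,
\[
\langle v-w,u-v\rangle=\Delta t\,\chi\,(z,z-I_{H}\eta)
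=\Delta t\,\chi\Bigl(\Vert z-\tfrac12I_{H}\eta\Vert^{2}-\tfrac14\Vert I_{H}\eta\Vert^{2}\Bigr).
\]
Inserting this in \eqref{eq:square} gives \eqref{eq:discrete}. An orthogonal projection is a best approximation, so under \eqref{eq:FE}
\[
\Vert I_{H}\eta\Vert^{2}\leq\breve{C}^{2}\tn{\eta}^{2}\leq\breve{C}^{2}(C_{P}^{2}+\Delta t\,\nu)\inf_{\phi_{h}\in V_{h}}\Vert\nabla(u-\phi_{h})\Vert^{2}.
\]
Now \eqref{eq:GR} and approximability give \eqref{eq:rate}.
\end{proof}

\section{An example}
\label{sec5}

We show that the last assertion of Theorem \ref{thm:main} fails without \eqref{eq:D}. The proofs above do not depend on this section.

Take $d=2$, $n=0$, $f=0$ and the true solution $u\equiv0$. Let $\psi\in C_{c}^{\infty}(\Omega)$ be a nonzero bump function, radial about a point of $\Omega$. Put $a=(-\partial_{2}\psi,\partial_{1}\psi)\in V$ and $g=\nabla\psi$, so that $(a,g)=0$. The operator
\[
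I_{H}\phi:=(\phi,a)\,g-(\phi,g)\,a
\]
has $(I_{H}\phi,\phi)=0$ for all $\phi$, so it is nonnegative. Start both schemes from $v^{0}=w^{0}=a-\Delta t\,\nu\Delta a$. In polar coordinates $(\rho,\theta)$ about the center of $\psi$, this field has the form $s(\rho)e_{\theta}$. Thus $w^{0}\cdot\nabla w^{0}=-\rho^{-1}s(\rho)^{2}e_{\rho}$ is a gradient, and $w^{1}=a$ solves \eqref{eq:w}. The field
\[
I_{H}(u-a)=-\Vert a\Vert^{2}\nabla\psi
\]
is also a gradient, so $v^{1}=a$ solves \eqref{eq:v}. Hence $v^{1}=w^{1}$ although $I_{H}(u-v^{1})\neq0$. The nudging term changes only the pressure.

\section{Conclusions}
\label{sec6}

The one-step theorem of \cite{JLRY,JLRYrev} follows from the difference \eqref{eq:diff} of the two schemes. The only property of the true velocity used is $u(t_{n+1})\in V$. Theorem \ref{thm:main} therefore needs no regularity in time. It also remains valid when both schemes use the same incorrect force or viscosity, provided $\tn{\cdot}$ is defined with the viscosity of the schemes.

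The argument does use exact data, a common starting velocity and explicit convection. With linearly implicit convection a nonsymmetric term survives in \eqref{eq:diff}. We make no claim about that case, about accumulation of the decrease over several steps, or about the continuous-time problem posed in \cite{JLRY}.

\end{document}
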